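# Conservative Pattern Learning and Parallel Access to NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stephan, Yoshinaka and Zeugmann showed that over an infinite alphabet every consistent, conservative and class-preserving learner of the non-erasing pattern languages has an *NP*-hard output-equality problem. The present work determines how far this lower bound can be raised. Over an infinite alphabet, a set is polynomial-time many-one reducible to the output-equality problem of every such learner if and only if it belongs to $\Theta_2^p$, the class of sets decidable in polynomial time with parallel queries to *NP*. Three words suffice for the reduction. Over the same alphabet, some such learner has a $\Theta_2^p$-complete output-equality problem if and only if satisfying assignments can be found in polynomial time with parallel queries to *NP*. For fixed finite alphabets with at least two letters, only the upper bounds are obtained.

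## 1 Introduction

The pattern languages of Angluin [1] are a standard test case for learning from positive data. A *pattern* $\pi$ is a non-empty string of variables and of letters from an alphabet $\Sigma$. Its language $L(\pi)$ consists of the words which arise when the variables are replaced by non-empty words, equal variables by equal words. Only these *non-erasing* pattern languages are considered here.

In the model of Gold [6], a learner reads a list of the words of an unknown language, and its hypotheses have to converge to a correct one. The learner is *consistent* if each hypothesis contains the data read so far. It is *conservative* if it keeps a hypothesis until the data contradict it, and *class-preserving* if each hypothesis describes a pattern language. A learner of all pattern languages with these three properties will be called *strict*.

Angluin [1] showed that it is *NP*-hard to find a descriptive pattern of maximum length, and Lange and Wiehagen [9] obtained a polynomial-time learner by giving up consistency. Stephan, Yoshinaka and Zeugmann [11] proved lower bounds which do not depend on how a learner chooses or encodes its hypotheses. They measured a learner $M$ by its *output-equality problem*

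$$EQ_M=\{(\sigma,\tau): M(\sigma)=M(\tau)\}.$$

For consistent learners they obtained non-uniform $W[1]$-hardness. For strict learners over an infinite alphabet they obtained *NP*-hardness under many-one reductions [11, Theorem 5]. Later, Fernau, Manea, Mercaş and Schmid [5] studied for which subclasses Shinohara's algorithm finds descriptive patterns in polynomial time.

The *NP*-hardness proof in [11] first forces the learner to conjecture one known pattern and then asks whether this pattern generates a further word. Such an argument cannot go beyond *NP*, as the membership problem is in *NP*. In the present work the learner receives two words which can have exponentially many descriptive patterns, and all of these patterns are determined. For an infinite alphabet this gives the following results:

- For every strict learner $M$, the set $EQ_M$ is $\Theta_2^p$-hard. In particular, no strict learner has its output-equality problem in *NP*, unless $NP=coNP$.
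- This bound is optimal, without any unproven assumption. For every set $A\notin\Theta_2^p$ there is a strict learner $M$ such that $A$ is not even polynomial-time truth-table reducible to $EQ_M$.
- The bound is attained by a single strict learner if and only if satisfying assignments can be computed in polynomial time with parallel queries to *NP*.

The last condition is a known question of complexity theory, studied by Buhrman and Thierauf [2]. Klivans and van Melkebeek [8] derived it from a circuit lower bound hypothesis.

The second result holds for every alphabet with at least two letters. The lower bounds need unboundedly many letters, so the question of *NP*-hardness for a fixed finite alphabet [11, Open Problem 6] is not settled here.

Several known ideas enter the proofs. Chen and Toda [4] related the search for inclusion-maximal solutions to parallel *NP*-queries and to witness finding. The difficulty with patterns is that a learner may give up any constant, any equality between variables and also the length, so that no part of a coding is protected. Unsolvable instances which become solvable when any one constraint is removed were studied by Papadimitriou and Wolfe [10]; here they are built from the parity conditions of Tseitin [12]. Looking up the values of variables in a list follows [11, Theorem 1]. Counting the positive answers of an oracle is the census method [3, 7, 13].

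## 2 The Descriptive Patterns of Two Words

Unless stated otherwise, $\Sigma=\{0,1,2,\ldots\}$ and letters are written in binary. A pattern $\rho$ is *descriptive* of a finite set $S$ iff $S\subseteq L(\rho)$ and no pattern language containing $S$ is a proper subset of $L(\rho)$. Note that $L(\tau)\subseteq L(\rho)$ whenever $\tau$ arises from $\rho$ by substituting patterns for variables.

**Networks.** A *network* is a connected simple graph whose nodes have degree 1, 2 or 3. At each node $\nu$ the incident edges are ordered and a set $R_\nu\subseteq\{0,1\}^{\deg\nu}$ is given. One node is the *root*. Some nodes of degree 1 other than the root may be declared *ports*, and for these $R_\nu=\{0,1\}$. As the graph is connected and has a root, no edge joins two ports.

A *solution* labels the edges with 0 and 1 such that every node $\nu$ reads a word from $R_\nu$. The *value* of a port is then the label of its edge.

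A *system* consists of finitely many disjoint networks and of *links*. Each link joins two ports of different networks, and each port lies on exactly one link. Links are not counted as edges.

**The pattern.** Let a system with nodes $1,\ldots,r$ be given. Choose distinct letters $a_\nu,b_\nu,c_\nu\notin\{0,1,2,3\}$, and a variable $x_e$ for every edge or link $e$. The string $X_\nu$ lists the variables of the edges at $\nu$ in their order, followed by the variable of the link if $\nu$ is a port. With further variables $y_\nu,y'_\nu,z_\nu$, let

$$\pi=z_0\prod_{\nu=1}^{r}\bigl(a_\nu\,y_\nu\,X_\nu\,y'_\nu\,b_\nu\,z_\nu\bigr).$$

Each $x_e$ occurs twice in $\pi$ and every other symbol occurs once. Two different edges or links have at most one node in common. Hence no factor of length two occurs twice in $\pi$.

**The two words.** The word $v$ is obtained from $\pi$ by replacing the variables with pairwise distinct new letters, different from $0,1,2,3$ and from all $a_\nu,b_\nu,c_\nu$. For the second word, every node $\nu$ receives a list of *entries*, all of length $|X_\nu|$:

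- The entries of a port are $00$, $11$, $20$ and $21$.
- The entries of any other node $\nu$ are the words in $R_\nu$ and the words in $\{2,3\}^{\deg\nu}$ which have the *right parity*.

Here the right parity means that the number of letters 3 is odd at a root and even at every other node. If $t_1,\ldots,t_k$ are the entries of $\nu$, then its *table* is $T_\nu=c_\nu t_1c_\nu\cdots c_\nu t_kc_\nu$. For example, a node with $R_\nu=\{01,10\}$ which is not a root has the table

$$c_\nu\,01\,c_\nu\,10\,c_\nu\,22\,c_\nu\,33\,c_\nu .$$

Let $J=0000\,J'\,0000$, where $J'$ is the concatenation of all words in $\{0,1,2,3\}^3$, and let

$$w=JJ\prod_{\nu=1}^{r}\bigl(a_\nu\,T_\nu\,b_\nu\,JJ\bigr).$$

Both words can be computed in polynomial time, and only $w$ depends on the sets $R_\nu$.

**Removing constraints.** The *constraints* of a network are its edges and the letters $a_\nu,b_\nu$ of its nodes. The links are constraints as well, but belong to no network. For a set $D$ of constraints, obtain $\pi_D$ from $\pi$ as follows: every letter in $D$, and each occurrence of $x_e$ with $e\in D$, is replaced by a new variable of its own. Clearly $v\in L(\pi_D)$.

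For a constraint $d$, let $v_d$ be the word $v$ with the letter 0 written into the first position at which $\pi$ carries the letter or variable of $d$. As $|v_d|=|\pi_D|$, a substitution producing $v_d$ must give one letter to each variable. It follows that

$$v_d\in L(\pi_D)\Leftrightarrow d\in D,\qquad\text{and hence}\qquad L(\pi_{D'})\subseteq L(\pi_D)\Leftrightarrow D'\subseteq D. \tag{1}$$

A set $D$ is *admissible* iff there are a set $I$ of networks and a solution of each network in $I$ such that $D$ consists of

- exactly one constraint of each network outside $I$, and
- those links between networks in $I$ whose two ports have different values.

The networks outside $I$ may or may not be solvable. In the following, "minimal" refers to inclusion.

**Theorem 1.** *For every system the following holds.*

*(a) If $D$ is admissible, then $w\in L(\pi_D)$.*

*(b) If $\rho$ is any pattern with $v,w\in L(\rho)$, then $L(\pi_D)\subseteq L(\rho)$ for some admissible $D$.*

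*(c) A pattern is descriptive of $\{v,w\}$ iff its language is $L(\pi_D)$ for some minimal admissible $D$.*

**Proof.** (a) Let $D$ be admissible by means of $I$. First a letter is assigned to each occurrence of each $x_e$ in $\pi$. In a network from $I$, the edges receive their labels from the solution.

In any other network, let $d$ be the constraint belonging to $D$. If $d$ is a letter, let $\mu$ be its node, and if $d$ is an edge, let $\mu$ be one of its ends. Label the edges of a simple path from the root to $\mu$ with 3 and all other edges with 2. The path is empty if $\mu$ is the root. Now $\mu$ has the wrong parity and every other node has the right one; in particular, every port other than $\mu$ reads 2. If $d$ is an edge, exchange 2 and 3 at the occurrence of $x_d$ in $X_\mu$. This corrects the parity of $\mu$.

It remains to treat the link variables. An occurrence at a port of a network in $I$ receives the value of that port. Any other occurrence receives the value of the opposite port if that port lies in a network from $I$, and it receives 0 otherwise.

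Now the two occurrences of $x_e$ have the same letter unless $e\in D$. Furthermore, the word $t_\nu$ assigned to $X_\nu$ is an entry of $\nu$ unless $a_\nu$ or $b_\nu$ is in $D$, and at most one of these two letters is in $D$.

Place every constant of $\pi_D$ on its unique occurrence in $w$. Place $t_\nu$

- on its entry in $T_\nu$, if $a_\nu,b_\nu\notin D$;
- inside the last copy of $J'$ before $a_\nu$, if $a_\nu\in D$;
- inside the first copy of $J'$ after $b_\nu$, if $b_\nu\in D$.

These pieces appear in the correct order. The gaps between them and at both ends of $w$ are non-empty. Each gap has to be filled by between one and five variables, all of which occur only once in $\pi_D$. More than one variable is involved only where a constant was removed, and then the gap contains the eight zeros in the middle of a factor $JJ$. So all gaps can be filled.

(b) The constants of $\rho$ occur in both $v$ and $w$, so they are among the letters $a_\nu,b_\nu$. Take a substitution which produces $v$ from $\rho$, and turn the new letters of $v$ back into variables. This gives a substitution $\theta$ with $\theta(\rho)=\pi$.

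Suppose that a variable occurs more than once in $\rho$. Then its image occurs more than once in $\pi$ and is therefore a single variable $x_e$. So the variable occurs exactly twice and produces both occurrences of $x_e$. After renaming, one can assume that it is itself called $x_e$. In this case $e$ is said to be *kept*. A letter $a_\nu$ or $b_\nu$ is *kept* if it occurs in $\rho$.

Let $K$ be the set of constraints which are not kept. Every position of $\pi$ belonging to a constraint in $K$ is produced by a variable which occurs only once in $\rho$. By changing $\theta$ on these variables one obtains $\pi_K$ from $\rho$. Thus $L(\pi_K)\subseteq L(\rho)$, and by (1) it suffices to find an admissible subset of $K$.

Let $I$ be the set of networks all of whose constraints are kept, and let $h$ be a substitution with $h(\rho)=w$. Consider a node $\nu$ of a network in $I$. Since $a_\nu$ and $b_\nu$ occur only once in $w$, the part of $\rho$ between them is mapped onto $T_\nu$. Consequently, if $e$ is an edge of a network in $I$, or a kept link between two such networks, then $h(x_e)$ is a factor of the tables of two different nodes. It therefore contains none of the letters $c_1,\ldots,c_r$.

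If $\nu$ is not a port, then the part of $\rho$ between $a_\nu$ and $b_\nu$ contains the factor $X_\nu$. So $h(X_\nu)$ is a factor of $T_\nu$ which avoids $c_\nu$ and has length at least $|X_\nu|$. Hence it is an entry, and each of its variables is mapped to one letter. Every edge has an end which is not a port, so $h$ labels all edges of the networks in $I$ with single letters. The edge of a port does not get the label 3, since 3 does not occur in the table of a port.

Two edges which meet in a node have their labels both in $\{0,1\}$ or both in $\{2,3\}$. By connectivity, all labels of a network are of the same kind. If they were in $\{2,3\}$, every node would have the right parity. The number of pairs consisting of a node and an incident edge labelled 3 would then be odd, although each edge has two ends. So the labels are in $\{0,1\}$ and form a solution.

Finally, consider a kept link between two networks in $I$. The argument about entries now applies also to its two ports. As their edges have labels in $\{0,1\}$, both ports read $00$ or $11$. They share the link variable, so they have the same value.

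Hence all links between networks in $I$ whose ports have different values belong to $K$. Together with one member of $K$ from each network outside $I$, they form an admissible subset of $K$.

(c) By (a), each $L(\pi_D)$ with admissible $D$ contains $v$ and $w$. By (b), every pattern language containing $v$ and $w$ includes one of these languages. The claim now follows from (1). $\square$

**Coding formulas.** Let $\varphi$ be a Boolean formula over $\wedge,\vee,\neg$ in which exactly the variables $p_1,\ldots,p_n$ occur, where $n\geq1$. Let also a possibly empty list of conjunctions $p_i\wedge p_k$ be given. A network is built from these as follows.

Every connective of $\varphi$ and every conjunction in the list becomes a node whose set $R_\nu$ is its truth table. Every variable becomes an *input node* of degree 1 with $R_\nu=\{0,1\}$. It is connected to all its uses by a tree of copying nodes with $R_\nu=\{000,111\}$. The output of $\varphi$ leads to the root, which has $R_\nu=\{1\}$, and the output of each listed conjunction leads to a port of its own. In order to get a simple graph, every edge is subdivided by a node with $R_\nu=\{00,11\}$.

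The solutions of this network correspond to the satisfying assignments of $\varphi$, and the ports carry the values of the listed conjunctions. *Fixing* $p_j$ to $b$ means replacing the set at its input node by $\{b\}$. This does not change the graph.

The next result shows that a descriptive pattern can be made to reveal satisfying assignments, whichever constraints it gives up.

**Theorem 2.** *From formulas $\varphi_1,\ldots,\varphi_m$ one can compute in polynomial time a system with the following property. Given any minimal admissible set $D$, one can compute in polynomial time a satisfying assignment of every satisfiable formula in the list.*

**Proof.** The system is a disjoint union with one part for each formula. Let $\varphi$ be one of the formulas, with variables $p_1,\ldots,p_n$. Its part has $2n$ networks $N_{j,b}$, where $1\le j\le n$ and $b\in\{0,1\}$. The network $N_{j,b}$ codes $\varphi$ with $p_j$ fixed to $b$. For every two different networks $N,N'$ of this part and all $i,k\in\{1,\ldots,n\}$, there is a link $\ell(\{N,N'\},i,k)$. It joins a port of $N$ and a port of $N'$ which both carry $p_i\wedge p_k$.

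Assume that $\varphi$ is satisfiable and that $D$ is minimal admissible by means of $I$. For each network $N\in I$ of this part, let $\alpha^N$ be the satisfying assignment given by its solution. There are two cases.

First, suppose that two of these assignments differ. Then there are $N,N'$ and $i$ with $\alpha^N_i=1$ and $\alpha^{N'}_i=0$. The two ports of $\ell(\{N,N'\},i,k)$ have the values $\alpha^N_k$ and 0. Hence, for all $k$,

$$\alpha^N_k=1\ \Leftrightarrow\ \ell(\{N,N'\},i,k)\in D. \tag{2}$$

Second, suppose that all these assignments are equal to one satisfying assignment $\alpha$. If $I$ contains no network of this part, let $\alpha$ be any satisfying assignment. The networks of this part which belong to $I$ are among $N_{1,\alpha_1},\ldots,N_{n,\alpha_n}$. All of these $n$ networks can be solved by $\alpha$, and then the links between them join ports of equal value. So $D$ remains admissible when all constraints of these networks are deleted from it. By minimality, it contains no such constraint. The other $n$ networks are outside $I$, and therefore, for all $k$,

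$$\alpha_k=1\ \Leftrightarrow\ D\text{ contains no constraint of }N_{k,1}. \tag{3}$$

The algorithm forms the assignment described by (3) and, for all choices of $N,N',i$, the assignment described by (2). It tests these $O(n^3)$ candidates, and one of them satisfies $\varphi$. $\square$

Note that a pattern $\rho$ with $L(\rho)=L(\pi_D)$ has length $|\pi|$. So $D$ can be read off from $\rho$ in polynomial time by testing the words $v_d$. For example, if $\varphi_k$ describes the $k$-cliques of a graph, then any descriptive pattern of the two words $v,w$ yields a clique of maximum size.

## 3 Learning Theory

In this section Theorems 1 and 2 are applied to learners. The necessary notions are fixed first.

A *text* for a language $L$ is an infinite sequence which consists of all words of $L$, possibly with repetitions and pause symbols. A *learner* $M$ is a recursive function on finite sequences $\sigma$ of non-empty words and pause symbols. The set of words in $\sigma$ is $\mathit{range}(\sigma)$, and $\diamond$ denotes concatenation. Until the first word arrives, $M$ may output a no-conjecture symbol. Afterwards it outputs indices from a hypothesis space $\{H_i\}$, on which no decidability condition is imposed. It *learns* $L$ iff on every text for $L$ its outputs are eventually equal to one index $i$ with $H_i=L$.

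The learner is *strict* iff it learns all pattern languages over $\Sigma$ and satisfies the following conditions whenever $M(\sigma)$ is an index:

- $H_{M(\sigma)}$ is a pattern language;
- $\mathit{range}(\sigma)\subseteq H_{M(\sigma)}$;
- $M(\sigma\diamond\tau)=M(\sigma)$ if $\mathit{range}(\tau)\subseteq H_{M(\sigma)}$.

Let $M$ be strict and let $\sigma$ contain a word. The last two conditions give, for every word $u$,

$$M(\sigma\diamond u)=M(\sigma)\ \Leftrightarrow\ u\in H_{M(\sigma)}. \tag{4}$$

Furthermore, $H_{M(\sigma)}$ is the language of a pattern descriptive of $\mathit{range}(\sigma)$ [11, Theorem 2]. Otherwise $\sigma$ could be extended to a text for a smaller pattern language, and on this text $M$ would keep its wrong hypothesis.

An algorithm uses *parallel queries* iff it lists all its queries before it receives any answer. A polynomial-time decision procedure of this kind is a *truth-table reduction*. All reductions below run in polynomial time, and they are clocked so that they halt for all possible answers. The class $\Theta_2^p$ consists of the sets which are truth-table reducible to *SAT*; it contains both *NP* and *coNP*. Buss and Hay [3] showed that a constant number of rounds of parallel queries to *SAT* gives the same class.

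**Theorem 3.** *Let $\Sigma$ be infinite and $A\in\Theta_2^p$. From an input $\xi$ one can compute in polynomial time three words $v,w,u$ such that, for every strict learner $M$,*

$$\xi\in A\ \Leftrightarrow\ M(v\diamond w)=M(v\diamond w\diamond u).$$

*In particular, $EQ_M$ is $\Theta_2^p$-hard under many-one reductions.*

**Proof.** Fix a truth-table reduction from $A$ to *SAT*, and assume that it asks $t$ queries on input $\xi$. By the Cook–Levin theorem one can compute formulas $\varphi_i,\psi_i$ for $i=0,\ldots,t$ such that

- $\varphi_i$ is satisfiable iff there is a set of exactly $i$ satisfiable queries such that the reduction rejects when precisely these are answered positively;
- $\psi_i$ is satisfiable iff more than $i$ queries are satisfiable.

Let $k$ be the number of satisfiable queries. For $i<k$ the formula $\psi_i$ is satisfiable, and for $i>k$ the formula $\varphi_i$ is not. Moreover, $\psi_k$ is unsatisfiable, while $\varphi_k$ is satisfiable iff $\xi\notin A$. Therefore

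$$\xi\in A\ \Leftrightarrow\ \text{for all }i,\text{ if }\varphi_i\text{ is satisfiable then so is }\psi_i. \tag{5}$$

With a new variable $p$, code $(p\wedge\varphi_i)\vee(\neg p\wedge\psi_i)$ as a network $N_i$ without ports. Fixing $p$ to 1 in all these networks gives a first system, in which $N_i$ is solvable iff $\varphi_i$ is satisfiable. Fixing $p$ to 0 gives a second system, in which $N_i$ is solvable iff $\psi_i$ is satisfiable. Both systems have the same constraints, the same pattern $\pi$ and the same word $v$. Let $w$ and $u$ be their respective second words.

By Theorem 1(c), $H_{M(v\diamond w)}=L(\pi_D)$ for a set $D$ which is minimal admissible for the first system. As there are no links, $D$ contains exactly one constraint of $N_i$ if $\varphi_i$ is unsatisfiable, and none otherwise.

If $\xi\in A$, then by (5) every network without a constraint in $D$ is solvable in the second system. So $D$ is admissible for that system too, and $u\in L(\pi_D)$ by Theorem 1(a).

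Conversely, let $u\in L(\pi_D)$. By Theorem 1(b) and (1), some $D'\subseteq D$ is admissible for the second system. If $\varphi_i$ is satisfiable, then $D'$ contains no constraint of $N_i$, and so $\psi_i$ is satisfiable. Thus $\xi\in A$ by (5).

The theorem now follows from (4). $\square$

Two words would not suffice for a test of this form, since $M(v)=M(v\diamond u)$ holds iff $u=v$.

The upper bounds use a family of learners going back to Angluin [1], and they need only $|\Sigma|\ge2$. Let $\sigma$ contain a word, and let $n_\sigma$ be the length of its shortest word. A *candidate* for $\sigma$ is a pattern of length $n_\sigma$, with variables from $x_1,\ldots,x_{n_\sigma}$, which generates all words of $\sigma$. The pattern $x_1\cdots x_{n_\sigma}$ is one. The constants of a candidate occur in the shortest word, so there are only finitely many candidates. A candidate is *tight* iff no candidate has fewer distinct variables.

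Every tight candidate $\rho$ is descriptive of $\mathit{range}(\sigma)$. To see this, let $\mathit{range}(\sigma)\subseteq L(\tau)\subseteq L(\rho)$. Then $|\tau|=n_\sigma$. Compare the words of this length, using $|\Sigma|\geq 2$. Wherever $\rho$ has a constant, $\tau$ has the same constant, and wherever $\rho$ has equal variables, $\tau$ has equal symbols. So $\tau$ arises from $\rho$ by replacing each variable with one symbol. As $\tau$ has at least as many variables as $\rho$, this replacement is a renaming.

A *selector* $\gamma$ assigns a tight candidate to every sequence containing a word. A recursive selector defines a learner $M_\gamma$ whose hypotheses are patterns. It outputs $\gamma(\sigma)$ if the last item of $\sigma$ is the first word seen, or is a word which the previous hypothesis does not generate. Otherwise it repeats its previous output.

This learner is consistent, conservative and class-preserving. On a text for a pattern language $L$, all its hypotheses generate the first word, so they come from a finite set. An abandoned hypothesis never returns. Hence $M_\gamma$ converges to a pattern which generates all of $L$ and is descriptive of a subset of $L$. Its language is therefore $L$, and $M_\gamma$ is strict.

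**Theorem 4.** *Let $|\Sigma|\ge2$ and $A\notin\Theta_2^p$. Then there is a strict learner $M$ such that $A$ is not truth-table reducible to $EQ_M$.*

**Proof.** Every set $EQ_{M_\gamma}$ with recursive $\gamma$ is recursive, so one can assume that $A$ is recursive.

For a truth-table reduction $Q$ and an input $\xi$, consider the sequences which occur in the queries of $Q$. Let $P$ be the set of their prefixes which contain a word, and let $U$ be the set of their words. The answers of $EQ_{M_\gamma}$ to the queries are determined by the patterns $\gamma(\sigma)$ with $\sigma\in P$. They can be computed in polynomial time from these patterns and the set

$$\{(\sigma,u)\in P\times U: u\in L(\gamma(\sigma))\}. \tag{6}$$

A finite partial selector *refutes* $Q$ iff, for some $\xi$, it is defined on all of $P$ and the resulting answers make $Q$ decide "$\xi\in A$" wrongly.

*Claim.* For every $Q$, every finite partial selector $\gamma_0$ has a finite extension which refutes $Q$.

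Suppose that this fails for $Q$ and $\gamma_0$. A *certificate* for an input $\xi$ consists of

- a candidate $\rho_\sigma$ for each $\sigma\in P$, equal to $\gamma_0(\sigma)$ where the latter is defined;
- a set $Y\subseteq P\times U$ such that $u\in L(\rho_\sigma)$ for all $(\sigma,u)\in Y$;
- substitutions witnessing all the memberships required in these two conditions.

Certificates exist, have polynomial size and can be checked in polynomial time. If $\mathrm{var}(\rho)$ denotes the number of distinct variables of $\rho$, then the *score* of a certificate is

$$|Y|-(|P|\cdot|U|+1)\sum_{\sigma\in P}\mathrm{var}(\rho_\sigma).$$

There are only polynomially many possible scores. The *verdict* of a certificate is the decision of $Q$ when the answers are computed from the patterns $\rho_\sigma$, with $Y$ in place of (6).

Consider a certificate of maximum score. Each $\rho_\sigma$ is tight, since saving one variable gains more than can be lost in $|Y|$. Furthermore, $Y$ contains all pairs $(\sigma,u)$ with $u\in L(\rho_\sigma)$, since a missing pair could be added. So the patterns $\rho_\sigma$ together with $\gamma_0$ form a finite partial selector, and $Y$ is its set (6). This selector does not refute $Q$. Hence every certificate of maximum score has the correct verdict.

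Now ask in parallel, for each possible score, whether there is a certificate with this score, and whether there is one with this score and an accepting verdict. These are *NP*-questions, and the answers for the largest score attained decide whether $\xi\in A$. Thus $A\in\Theta_2^p$. This contradiction proves the claim.

Enumerate all clocked truth-table reductions $Q_0,Q_1,\ldots$ and all sequences $\sigma_0,\sigma_1,\ldots$ which contain a word. Start with the empty partial selector. At stage $s$, search for a finite extension which refutes $Q_s$, and then extend it to $\sigma_s$ if necessary. The search is effective, because $A$ and tightness are decidable, and it terminates by the claim. The union of all stages is a recursive selector $\gamma$, and no $Q_s$ reduces $A$ to $EQ_{M_\gamma}$. $\square$

Theorems 3 and 4 together determine which sets can be coded into all strict learners.

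**Corollary 5.** *Let $\Sigma$ be infinite. For every set $A$ the following statements are equivalent:*

*(a) $A\in\Theta_2^p$;*

*(b) $A$ is many-one reducible to $EQ_M$ for every strict learner $M$;*

*(c) $A$ is truth-table reducible to $EQ_M$ for every strict learner $M$.*

**Corollary 6.** *Let $\Sigma$ be infinite. There is a strict learner $M$ with $EQ_M\in NP$ if and only if $NP=coNP$.*

**Proof.** If $EQ_M\in NP$, then $coNP\subseteq\Theta_2^p\subseteq NP$ by Theorem 3. For the converse, let $\gamma$ select the lexicographically first tight candidate. Then $M_\gamma$ is computable in polynomial time with adaptive queries to *NP*. So $EQ_{M_\gamma}\in P^{NP}$, and this class equals *NP* if $NP=coNP$. $\square$

Corollary 5 does not say that one learner meets the lower bound. The next result characterizes when this happens.

**Theorem 7.** *Let $\Sigma$ be infinite. The following statements are equivalent:*

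*(a) there is a strict learner whose output-equality problem is $\Theta_2^p$-complete;*

*(b) there is a strict learner whose output-equality problem is many-one reducible to that of every strict learner;*

*(c) some function computable in polynomial time with parallel queries to NP maps every satisfiable formula to a satisfying assignment.*

**Proof.** Statements (a) and (b) are equivalent by Corollary 5.

Assume (a) and let $M$ be such a learner. Given a formula $\varphi$, construct the system of Theorem 2 and its words $v,w$. By Theorem 1(c), $H_{M(v\diamond w)}=L(\pi_D)$ for a minimal admissible set $D$. By (1) and (4), every constraint $d$ satisfies

$$d\in D\ \Leftrightarrow\ M(v\diamond w)=M(v\diamond w\diamond v_d).$$

So $D$ is found with parallel queries to $EQ_M$. As $EQ_M\in\Theta_2^p$, all of them can be answered with one round of parallel queries to *SAT*. If $\varphi$ is satisfiable, Theorem 2 then yields a satisfying assignment. This proves (c).

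Now assume (c) and let $f$ be such a function. For a sequence $\sigma$ containing a word and $0\le k\le n_\sigma$, the Cook–Levin theorem gives a formula $\Phi_{\sigma,k}$ which is satisfiable iff $\sigma$ has a candidate with at most $k$ variables. Such a candidate can be read off from every satisfying assignment. Let $\gamma(\sigma)$ be the candidate obtained from $f(\Phi_{\sigma,k})$ for the least $k$ for which this value satisfies $\Phi_{\sigma,k}$. Then $\gamma$ is a recursive selector.

Two rounds of parallel queries suffice to decide whether $M_\gamma(\sigma)=M_\gamma(\tau)$. The first round computes $\gamma$ on all prefixes of $\sigma$ and $\tau$ which contain a word. The second round tests every word of $\sigma$ and $\tau$ for membership in the language of every pattern so obtained. Both runs of $M_\gamma$ can then be simulated in polynomial time. By the result of Buss and Hay, $EQ_{M_\gamma}\in\Theta_2^p$, and this set is $\Theta_2^p$-hard by Theorem 3. So (a) holds. $\square$

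The proof of Theorem 1 uses new letters for every node and every variable. It is not known whether the lower bounds need them.

**Open Problem 8.** *Let $\Sigma$ be a fixed finite alphabet with at least two letters. By Theorem 4, every set which is many-one reducible to the output-equality problems of all strict learners over $\Sigma$ belongs to $\Theta_2^p$. Does every set in $\Theta_2^p$ have this property?*
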